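# Entrywise Accurate Shapley Value Estimation via Two-Round Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values divide a model's prediction among $n$ features, and practitioners read them one feature at a time. The guarantee of Leverage SHAP (Musco & Witter, 2025), however, controls only the *average* squared error over features, which it bounds by $\epsilon$ times the residual of the Shapley regression problem. We ask what it costs to obtain the same bound for *every* feature, and we settle the question for all polynomial budgets. At constant success probability, leverage score sampling needs $\Theta(n^2/\epsilon)$ model evaluations however its samples are processed, while the Kernel SHAP distribution needs $\Theta(n\log^2 n/\epsilon)$. The best non-adaptive algorithm needs $\Theta(n\log n\log\log n/\epsilon)$. Adaptivity provably helps: our *Entrywise SHAP* algorithm uses $O(n\log n/\epsilon)$ evaluations in two rounds, and no algorithm can use asymptotically fewer.

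## 1 Introduction

When a model denies a loan or flags a patient, those affected want to know what role a particular input played. Shapley values are a standard way to answer (Shapley, 1953; Lundberg & Lee, 2017). The inputs are treated as $n$ players, and a value function $v:2^{[n]}\to\mathbb R$ records the model's output when only a coalition $S$ of them is present. Player $i$ receives

$$\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$

The sum has exponentially many terms, so $\boldsymbol\phi\in\mathbb R^n$ is usually estimated from a limited number of evaluations of $v$.

### 1.1 Shapley Value Estimation via Regression

Let $\mathbf z_S$ be the indicator vector of $S$, and let $w(s)=\big(\binom ns s(n-s)\big)^{-1}$. Form a matrix $\mathbf Z$ and a vector $\mathbf y$ with one row for each $S$ with $0<|S|<n$, equal to $\sqrt{w(|S|)}\,\mathbf z_S^\top$ and $\sqrt{w(|S|)}\,(v(S)-v(\emptyset))$ respectively. Call $\mathbf x\in\mathbb R^n$ *efficient* if its entries sum to $v([n])-v(\emptyset)$. Then $\boldsymbol\phi$ minimizes $\|\mathbf{Zx}-\mathbf y\|_2^2$ over efficient vectors (Charnes et al., 1988). We write $\mathrm{OPT}$ for the minimum, which measures how far $v$ is from additive.

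Kernel SHAP samples rows with probability proportional to $w(|S|)$. Musco & Witter (2025) replace these weights with the leverage scores $\binom n{|S|}^{-1}$. With $O(n\log n+n/\epsilon)$ evaluations, their Leverage SHAP algorithm finds an efficient $\tilde{\boldsymbol\phi}$ of objective value at most $(1+\epsilon)\mathrm{OPT}$. By Fact 2.1 below, this guarantee is equivalent to

$$\frac1n\sum_{i=1}^n(\tilde\phi_i-\phi_i)^2\le\epsilon\cdot\mathrm{OPT}.\tag{1}$$

Equation 1 lets a single player absorb all of the error, and that player may be the one the user cares about. Musco & Witter also observe that multiplicative error for each player is intractable. A natural target lies between the two:

$$\max_{i\in[n]}\,(\tilde\phi_i-\phi_i)^2\le\epsilon\cdot\mathrm{OPT}.\tag{2}$$

*How many evaluations does Equation 2 require, and are leverage scores still the right way to choose them?*

### 1.2 Our Contributions

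We work with polynomial budgets. Throughout, $n$ is sufficiently large, $\epsilon\le1$, $\delta\le1/3$, and both $1/\epsilon$ and $\log(1/\delta)$ are at most $n^a$. Here $a$ is an arbitrary constant, on which implied constants may depend. An algorithm is *non-adaptive* if it chooses all its coalitions before seeing any value.

**Theorem 1.1.** *The number of evaluations necessary and sufficient to return, for every $v$, an efficient $\tilde{\boldsymbol\phi}$ that satisfies Equation 2 with probability $1-\delta$ is*

$$\Theta\Big(\frac{n\log n}{\epsilon}\log\frac1\delta\Big)\ \text{ for adaptive algorithms,}\qquad\Theta\Big(\frac{n\log n}{\epsilon}\log\frac{\log n}\delta\Big)\ \text{ for non-adaptive algorithms.}$$

*Both bounds are attained in polynomial time, the first with two rounds of evaluations.*

So for constant $\epsilon$ and $\delta$, the $O(n\log n)$ budget of Leverage SHAP is enough to replace the average in Equation 1 by a maximum, but only if the algorithm reacts to what it sees. In comparison, applying Equation 1 with accuracy $\epsilon/n$ costs $O(n^2/\epsilon)$ evaluations.

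The sampling distributions in current use all fall short, whatever is done with their samples.

**Theorem 1.2.** *Let $\delta=1/3$. Consider non-adaptive algorithms with budget $m$ that evaluate $m_s$ coalitions of size $s$ in expectation. Under each restriction below, imposed for all $s\le n/2$, the least budget that achieves Equation 2 is as follows.*

| Restriction | Satisfied by | Budget |
|---|---|---|
| $m_s=O(m/n)$ | Leverage SHAP, permutation sampling | $\Theta(n^2/\epsilon)$ |
| $m_s=O(m/\sqrt{sn})$ | Modified $\ell_2$ sampling (Chen et al., 2025) | $\Theta(n^{3/2}/\epsilon)$ |
| $m_s=O(m/(s\log n))$ | Kernel SHAP | $\Theta(n\log^2n/\epsilon)$ |

For entrywise error, the Kernel SHAP weights thus beat leverage scores by a factor of $n/\log^2n$. They are in fact optimal for a weaker goal.

**Proposition 1.3.** *Suppose we require only that $\Pr[(\tilde\phi_i-\phi_i)^2>\epsilon\cdot\mathrm{OPT}]\le\delta$ for each $i$ separately. Then $\Theta(n\log n\log(1/\delta)/\epsilon)$ evaluations are necessary and sufficient. The lower bound allows adaptivity. The upper bound is attained by correcting Leverage SHAP with samples from the Kernel SHAP distribution.*

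A union bound over players turns Proposition 1.3 into an $O(n\log^2n/\epsilon)$ algorithm for Equation 2. Most of our work goes into removing this extra logarithm. The obstacle is coincidence. If a sample contains about $\log n/\log(n/s)$ coalitions of size $s$ with large residuals, then some player may lie in all of them by chance and be credited for all of them.

A non-adaptive algorithm can only outnumber such coincidences. This leads to sampling probabilities proportional to $w(s)/\log(en/s)$ for $s\le n/2$, and to the factor $\log\log n$. An adaptive algorithm can instead test which members of a coalition are responsible for its residual.

### 1.3 Related Work

**Shapley Value Estimation.** Classical per-player bounds depend on the range or variance of marginal contributions (Maleki et al., 2013), or on variances within strata (Kolpaczki et al., 2024). Guarantees in terms of a regression residual concern $\ell_2$ error (Musco & Witter, 2025; Chen et al., 2025; Witter et al., 2025). Chen et al. show that the Kernel SHAP weights can have smaller $\ell_2$ error on particular games. Theorem 1.2 is a worst-case separation that holds for arbitrary estimators.

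Liu et al. (2026) derive the leading mean squared error of linear targets, including single players, and learn a sampling law from pilot evaluations. Uribarri & Matakos (2026) determine the cost of exact computation for bounded interaction order. We know of no earlier study of Equation 2 for Shapley values. Fitting a surrogate and then correcting it by sampling follows Witter et al. (2025), and our correction is a variant of the unbiased estimator of Covert & Lee (2021).

**Entrywise Guarantees for Regression.** Equation 2 is the $\ell_\infty$ guarantee of Price et al. (2017), specialized to the Shapley matrix. They obtain it with dense sketches and show that leverage score sampling can fail on general matrices. Song et al. (2023) sharpen the upper bound. Dense sketches read all of $\mathbf y$, so they are unavailable here. For $\ell_2$ error, the optimal $O(n/\epsilon)$ bound for active regression requires no adaptivity (Chen & Price, 2019).

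**Tools.** Our maximal inequality uses the sub-Gaussian constant of a biased coin (Kearns & Saul, 1998), and its two conditions parallel the two functionals of Cohen & Kontorovich (2023). Lemma 4.2 is a change of measure in the spirit of Chang's inequality (see Impagliazzo et al., 2014). Discarding the members of a negative test, and proving lower bounds by Fano's inequality, are standard in group testing (e.g., Atia & Saligrama, 2012).

## 2 Background and Notation

**Notation.** Logarithms are natural unless marked. Let $\mathbf P=\mathbf I-\frac1n\mathbf{11}^\top$, so that $\|\mathbf{Px}\|_\infty\le2\|\mathbf x\|_\infty$. *Layer $s$* is the family of coalitions of size $s$. Let $\mu(S)=nw(|S|)$, which gives layer $s$ total mass $\mu_s=\frac n{s(n-s)}$. For $1\le s\le n/2$, define

$$p_s=s/n,\qquad j_s=\log(en/s),\qquad L=\log(en).$$

Thus $1\le j_s\le L$. We drop the subscript $s$ when it is clear. Since $\mu_s\le2/s$, the layers with $j_s$ in any unit interval have total mass $O(1)$. Summing over $s\le n/2$ gives

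$$\sum_s\mu_s=O(L),\qquad\sum_s\frac{\mu_s}{\sqrt{j_s}}=O(\sqrt L),\qquad\sum_s\frac{\mu_s}{j_s}=O(\log L),\qquad\sum_s\frac{\mu_s}{j_s^2}=O(1).\tag{3}$$

**Preliminaries.** The first fact follows from the normal equations and the identity $\mathbf P\mathbf Z^\top\mathbf{ZP}=\mathbf P/n$.

**Fact 2.1** (Musco & Witter, 2025, Lemmas 3.1 and 3.3). *Every efficient $\mathbf x$ satisfies $\boldsymbol\phi-\mathbf x=n\mathbf{PZ}^\top(\mathbf y-\mathbf{Zx})$ and $\|\mathbf{Zx}-\mathbf y\|_2^2=\mathrm{OPT}+\frac1n\|\mathbf x-\boldsymbol\phi\|_2^2$.*

**Fact 2.2** (Musco & Witter, 2025, Theorem 1.1). *With $O(n\log n)$ non-adaptive evaluations in expectation, Leverage SHAP returns an efficient $\mathbf x$ such that $\|\mathbf{Zx}-\mathbf y\|_2^2\le2\,\mathrm{OPT}$, except with probability $1/500$.*

**Fact 2.3** (from Hoeffding, 1963, Theorem 4). *Let $S$ be uniform among the subsets containing exactly a fraction $p$ of a ground set. For every fixed set $K$ and $\lambda\ge0$, we have $\mathbb E\,e^{\lambda|S\cap K|}\le\exp\big(p|K|(e^\lambda-1)\big)$.*

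## 3 Entrywise SHAP

We start from the output $\mathbf x$ of Leverage SHAP and estimate the correction $\boldsymbol\phi-\mathbf x$. Pairing coalitions with their complements lets us work on $\Omega=\{S:1\le|S|\le n/2\}$. For $F:\Omega\to\mathbb R$, define

$$\boldsymbol\Psi(F)=\sum_{S\in\Omega}\mu(S)F(S)\,\mathbf z_S,\qquad\|F\|^2=\sum_{S\in\Omega}\mu(S)F(S)^2.$$

**Lemma 3.1 (Residual Form).** *For efficient $\mathbf x$, let $f(S)=v(S)-v(\emptyset)-\sum_{i\in S}x_i$. Let $F(S)=f(S)-f([n]\setminus S)$ for $|S|<n/2$, and $F(S)=f(S)$ for $|S|=n/2$. Then $\boldsymbol\phi=\mathbf x+\mathbf P\boldsymbol\Psi(F)$ and $\|F\|^2\le2n\|\mathbf{Zx}-\mathbf y\|_2^2$.*

*Proof.* Fact 2.1 gives $\boldsymbol\phi-\mathbf x=\sum_{0<|S|<n}\mu(S)f(S)\mathbf{Pz}_S$. Complementation preserves $\mu(S)$ and negates $\mathbf{Pz}_S$, which proves the identity. The bound follows from $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$. ∎

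Set $\eta=c\epsilon/n$ for a small constant $c\le1$. Then $\eta\le1/n$ and $\log(1/\eta)=O(L)$. When Leverage SHAP succeeds, $\sqrt\eta\,\|F\|\le2\sqrt{c\epsilon\,\mathrm{OPT}}$. It therefore suffices to estimate $\boldsymbol\Psi(F)$ with entrywise error $O(\sqrt\eta\,\|F\|)$.

### 3.1 Sampling Distributions

A *profile* is a sequence $d_s\ge1$ that says how much to oversample layer $s$ relative to Kernel SHAP. Let $D=\sum_{s\le n/2}\mu_sd_s$ and $M=\lceil D/\eta\rceil$. A *sample with profile $d$* consists of independent $S_1,\dots,S_M\in\Omega$, each equal to $S$ with probability $\mu(S)d_{|S|}/D$. The expected multiplicity of $S$ is $\rho_{|S|}\mu(S)$, where

$$\rho_s=Md_s/D\in[d_s/\eta,\ 2d_s/\eta].$$

Each sampled coalition credits its value to a subset $R_r\subseteq S_r$ of its members, which gives the estimator

$$\mathbf X(F)=\sum_{r=1}^M\frac{F(S_r)}{\rho_{|S_r|}}\,\mathbf z_{R_r}.\tag{4}$$

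When $R_r=S_r$, it is unbiased for $\boldsymbol\Psi(F)$. If the algorithm is to be repeated $T$ times, our one-round and two-round profiles are

$$d^{(1)}_s=\frac L{Tj_s}+\sqrt{\frac L{j_s}},\qquad d^{(2)}_s=\frac L{j_s^2}+\sqrt{\frac L{j_s}}.$$

By Equation 3, they have $D=O(L+L\log L/T)$ and $D=O(L)$ respectively.

### 3.2 Pruning Coalitions

The two-round algorithm must recognize large residuals without knowing $\mathrm{OPT}$. It draws a separate sample with profile $d\equiv1$ and sets $H^2=\sum_rF(S_r)^2$. It then defines $g(S)=F(S)/H$ if $0<|F(S)|\le H$, and $g(S)=0$ otherwise. In particular, $|g|\le1$.

**Lemma 3.2 (Normalization).** *Except with probability $2/500$,*

$$H=O(\|F\|/\sqrt\eta),\qquad\|g\|^2\le20\eta,\qquad\|\boldsymbol\Psi(F)-H\boldsymbol\Psi(g)\|_\infty\le\sqrt{20\eta}\,\|F\|.$$

Call a coalition $S$ in layer $s$ a *spike* if $j_s\ge24$ and $|g(S)|>j_s^{-2}$. To decide which members of a spike deserve credit, we keep a random half of them and resample the rest. If the resulting coalitions are rarely spikes, we clear the half that we kept. If they are often spikes, we clear the members that the new spikes did without. Either way, about half of the members are cleared.

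> **Algorithm 1: Prune$(S)$**, for a spike $S$ of size $s$
>
> 1. Set $R\gets S$, $\ t\gets\lceil j_s^6\rceil$, and $N\gets\lceil p_sj_s^{10}/\eta\rceil$.
> 2. Repeat $\lceil j_s^2\rceil$ times:
>    - Form $U\subseteq S$ by keeping each member of $S$ independently with probability $1/2$.
>    - Evaluate $g$ on $N$ independent uniform supersets $S'_1,\dots,S'_N$ of $U$ of size $s$.
>    - If fewer than $t$ of them are spikes, set $R\gets R\setminus U$.
>    - Otherwise, intersect $R$ with the union of the first $t$ spikes among them.
> 3. Return $R$.

**Lemma 3.3 (Pruning).** *Suppose $|g|\le1$ and $\|g\|^2\le20\eta$. Draw a sample with profile $d^{(2)}$. Let $R_r=\mathrm{Prune}(S_r)$ for spikes and $R_r=S_r$ otherwise. Then:*

1. *$\|\mathbb E\,\mathbf X(g)-\boldsymbol\Psi(g)\|_\infty=O(\eta)$.*
2. *For every spike $S$ of size $s$ and every fixed $K\subseteq[n]$, $\ \mathbb E|K\cap\mathrm{Prune}(S)|\le e^{-j_s^2/4}|K|+O(L^7)$.*
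3. *Pruning uses $O(L/\eta)$ evaluations in expectation.*

Both lemmas are proven in Appendix B.

### 3.3 Our Algorithm

> **Algorithm 2: Entrywise SHAP**
>
> 1. Let $T$ be the least odd integer with $2(2/3)^T\le\delta$. Make $T$ independent runs of the following.
>    - Obtain $\mathbf x$ from Fact 2.2, and define $F$ as in Lemma 3.1.
>    - *One-round version:* sample with profile $d^{(1)}$, set $R_r=S_r$, and record $\mathbf x+\mathbf{PX}(F)$.
>    - *Two-round version:* compute $H$, sample with profile $d^{(2)}$, prune the spikes, and record $\mathbf x+H\,\mathbf{PX}(g)$.
> 2. Take the coordinatewise median of the recorded vectors.
> 3. Add the multiple of $\mathbf 1$ that makes it efficient, and return the result.

Evaluating $F$ or $g$ costs at most two evaluations of $v$. Only the coalitions drawn inside Prune depend on $v$, and they can all be drawn once the sampled spikes are known. Two rounds therefore suffice.

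To enforce a worst-case budget, a run records $\mathbf 0$ if its next round would exceed a large constant times the bound on its expected cost. By Markov's inequality, this adds at most $1/500$ to the run's failure probability.

## 4 Theoretical Guarantees

The analysis rests on a maximal inequality for Equation 4. Partition the coalitions with $F(S)\ne0$ into *classes* according to their size $s$ and the integer $\lceil\log_2(j_s^2|F(S)|)\rceil$. A class is *common* if it contains at least a fraction $\eta^2$ of its layer. For a class $C$ and a nonempty $K\subseteq[n]$, let

$$q_C(K)=\frac{\mathbb E\big[\,|R_r\cap K|\ \big|\ S_r\in C\big]}{|K|}.$$

Finally, let $\theta(q)=1/\log(e^2/q)$, with $\theta(0)=0$.

**Lemma 4.1 (Maximal Inequality).** *Let the pairs $(S_r,R_r)$ be i.i.d., and fix $I\subseteq[n]$. Suppose every common class $C$, in layer $s$ say, satisfies one of the following conditions.*

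- *(i) $\theta(q_C(K))\log(e|K|)=O(d_s)$ for all nonempty $K\subseteq I$.*
- *(ii) $q_C(K)\log(e|K|)=O(d_s)$ for all nonempty $K\subseteq I$, and $|F|\le d_s/L$ on $C$.*

*Then $\mathbb E\max_{i\in I}|X_i(F)-\mathbb EX_i(F)|=O(\sqrt\eta\,\|F\|+\eta)$. The term $\eta$ can be dropped if only (i) is used.*

The proof is in Appendix A. The conditions can be checked for an arbitrary $F$, because a common class is too large to favor many players at once.

**Lemma 4.2 (Overlap).** *Let $C$ be a common class in layer $s$, let $|K|=k\ge1$, and let $q=q_C(K)$. Then*

$$\theta(q)\log(ek)=O\Big(\frac{\log(ek)}{j}+\sqrt{\frac Lj}\Big),\qquad q\log(ek)=O\Big(\frac L{j^2}+\sqrt{\frac Lj}\Big).$$

*Proof.* Recall that $R_r\subseteq S_r$ and $p=e^{1-j}$. Jensen's inequality and Fact 2.3 with $\lambda=j/2$ give

$$e^{jkq/2}\le\mathbb E\big[e^{j|S_r\cap K|/2}\mid S_r\in C\big]\le\eta^{-2}\exp\big(ke^{1-j/2}\big).$$

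Hence $q\le c_1\max\{e^{-j/2},L/(jk)\}$ for a constant $c_1$.

If $q\le c_1e^{-j/2}$, then $\theta(q)=O(1/j)$ and $q=O(1/j^2)$, and both claims follow. Otherwise $\log(ek)\le\log(ec_1L/j)+\log(1/q)$. Both $\theta(q)$ and $q$ are at most $\min\{1,1/\log(1/q)\}$. So both products are at most $\log(ec_1L/j)+1=O(\sqrt{L/j})$. ∎

The next lemma, proven in Appendix C, shows that each run only has to protect small sets of players. This is why $\log\log n$ and $\log(1/\delta)$ add in Theorem 1.1.

**Lemma 4.3 (Medians).** *Call a player bad in a run if its error exceeds a fixed tolerance. Suppose each fixed set of at most $\lceil n^{4/T}\rceil$ players contains a bad player with probability at most $1/100$. Then the coordinatewise median of $T$ independent runs has no bad player, except with probability $2(2/3)^T$.*

*Proof of the upper bounds in Theorem 1.1.* Use the tolerance $\frac12\sqrt{\epsilon\,\mathrm{OPT}}$. The last step of Algorithm 2 applies $\mathbf P$ to the error, which at most doubles its largest entry. It therefore suffices to verify the hypothesis of Lemma 4.3. Condition on a successful output $\mathbf x$ of Leverage SHAP.

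*One round.* Let $|I|\le\lceil n^{4/T}\rceil$. Every nonempty $K\subseteq I$ has $\log(e|K|)\le2+4L/T$, so Lemma 4.2 gives condition (i) for $d^{(1)}$. By Lemma 4.1,

$$\mathbb E\max_{i\in I}|X_i(F)-\Psi_i(F)|=O(\sqrt\eta\,\|F\|).$$

Applying this to singletons bounds the average of all $n$ coordinate errors in the same way. So the bound also holds for the run's error $\mathbf P(\mathbf X(F)-\boldsymbol\Psi(F))$. For small $c$, Markov's inequality shows that $I$ contains a bad player with probability at most $1/500$. Including the failure of Leverage SHAP and a budget overflow, the probability is at most $3/500$. The total cost is $O\big(Tn\log n+(TL+L\log L)/\eta\big)$, as claimed.

*Two rounds.* Condition also on a value of $H$ for which Lemma 3.2 holds. We apply Lemma 4.1 to $g$, with $I=[n]$ and profile $d^{(2)}$. Each class consists entirely of spikes or entirely of non-spikes, so there are three kinds of common class.

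- If $j<24$, then $d^{(2)}_s=\Omega(L)$, and Lemma 4.2 gives (i).
- If $j\ge24$ and the class has no spikes, then $|g|\le j^{-2}\le d^{(2)}_s/L$ on it, and Lemma 4.2 gives (ii).
- If the class consists of spikes, we verify (i). Write $k=|K|$ and $q=q_C(K)$. For $k\le L^{14}$, Lemma 4.2 gives $\theta(q)\log(ek)=O(\sqrt{L/j})$. For $k>L^{14}$, Lemma 3.3(2) gives $q=O(e^{-j^2/4}+k^{-1/2})$. Then $\theta(q)=O(j^{-2}+1/\log(ek))$, so $\theta(q)\log(ek)=O(L/j^2+1)$.

Lemmas 4.1 and 3.3(1) now give $\mathbb E\|\mathbf X(g)-\boldsymbol\Psi(g)\|_\infty=O(\eta)$. By Lemma 3.2,

$$\mathbb E\|H\mathbf X(g)-\boldsymbol\Psi(F)\|_\infty=O(\sqrt\eta\,\|F\|).$$

For small $c$, no player is bad except with probability $1/500$. The failure probabilities of a run sum to at most $5/500$. By Lemma 3.3(3), the total cost is $O(TL/\eta)$. ∎

*Proof of the upper bounds in Theorem 1.2.* Since $L=j_s+\log s$, we have $L/j_s\le1+\log s$. So each of the profiles $d_s=s$, $d_s=\sqrt s$ and $d_s=L$ is $\Omega(L/j_s)$. By Lemma 4.2, each satisfies (i) with $I=[n]$, and a single one-round run succeeds as above.

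The respective values of $D$ are $\Theta(n)$, $\Theta(\sqrt n)$ and $\Theta(L^2)$, which give the stated budgets. Layer $s$ receives $O(d_s/(s\eta))$ samples in expectation, plus $O(\log n)$ from Leverage SHAP. This meets the corresponding restriction. ∎

*Proof of the upper bound in Proposition 1.3.* Use one-round runs with $d\equiv1$, so that $D=O(L)$. Every $X_i(F)$ has variance at most $\sum_S\mu(S)F(S)^2/\rho_{|S|}\le\eta\|F\|^2$. Each entry of $\mathbf{PX}(F)$ then has variance at most $4\eta\|F\|^2$. Apply Chebyshev's inequality and take the median of $O(\log(1/\delta))$ runs. ∎

Equation 2 can also be read through the parameter $\gamma=\mathrm{OPT}/\|\mathbf{ZP}\boldsymbol\phi\|_2^2$ of Musco & Witter, whenever the denominator is nonzero. Since $\|\mathbf{ZP}\boldsymbol\phi\|_2^2\le\|\boldsymbol\phi\|_2^2/n$, we obtain the following.

**Corollary 4.4.** *Equation 2 implies $\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|_\infty^2\le\epsilon\gamma\|\boldsymbol\phi\|_2^2/n$. In particular, $\tilde{\boldsymbol\phi}$ correctly orders every pair of players whose values differ by more than $2\sqrt{\epsilon\gamma}$ times the root mean square Shapley value.*

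## 5 Lower Bounds

All of our lower bounds come from one family of games. Let $s_0=\lceil3a\rceil+5$, and let $\pi$ be a probability distribution on the sizes $s_0\le s\le n/2$ with every $\pi_s\le1/80$. Set $\beta_s=40\epsilon\pi_s\le1/2$ for these sizes and $\beta_s=0$ for all others. Draw a uniform hidden player $i^*$ and independent bits $B_S\sim\mathrm{Bernoulli}(\beta_{|S|})$, and let

$$v(S)=B_S\cdot\mathbb 1[i^*\in S].$$

**Lemma 5.1 (Planted Player).** *Let $\alpha=40\epsilon/n$. Except with probability $\delta/100$, we have $\phi_{i^*}\ge3\alpha/4$, $\ \phi_i\le\alpha/4$ for all $i\ne i^*$, and $\sqrt{\epsilon\,\mathrm{OPT}}<\alpha/4$.*

*Proof.* Condition on $i^*$. The zero vector is efficient, so $\boldsymbol\phi=\sum_S\mu(S)v(S)\mathbf{Pz}_S$ and $n\,\mathrm{OPT}\le Y:=\sum_S\mu(S)v(S)$. We compute

$$\mathbb E\phi_{i^*}=\sum_s\mu_sp_s(1-p_s)\beta_s=\alpha,\qquad\mathbb EY=\sum_s\frac{\beta_s}{n-s}\le2\alpha.$$

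By symmetry and efficiency, $\mathbb E\phi_i=-\alpha/(n-1)$ for $i\ne i^*$.

Each of $\phi_1,\dots,\phi_n,Y$ is a linear form in the bits $B_S$, and its squared coefficients sum to at most $4n/\binom n{s_0}$. Since $\alpha\ge n^{-a-1}$, Hoeffding's inequality puts all of them within $\alpha/4$ of their means, except with probability $2(n+1)e^{-\Omega(n^{a+2})}\le\delta/100$. In that case $\epsilon\,\mathrm{OPT}\le\frac\alpha{40}\cdot\frac{9\alpha}4<\frac{\alpha^2}{16}$. ∎

**Lemma 5.2 (Detection and Identification).**

1. *If an adaptive algorithm with budget $m$ meets the requirement of Proposition 1.3, then $m\max_s\pi_sp_s=\Omega(\log(1/\delta)/\epsilon)$.*
2. *If a non-adaptive algorithm satisfies Equation 2 with probability $2/3$, then $\sum_sm_s\pi_sp_sj_s=\Omega(\log n/\epsilon)$.*

*Proof.* For the first part, run the algorithm on the zero game, and let $\mathcal Q$ be the family of coalitions it evaluates. That game has $\mathrm{OPT}=0$, so the run outputs $\tilde\phi_{i^*}=0$ with probability at least $2/3$. Let $\zeta=m\max_sp_s\beta_s$. As $i^*$ is independent of $\mathcal Q$, the sum $\sum_{S\in\mathcal Q:\,i^*\in S}\beta_{|S|}$ has mean at most $\zeta$. With probability at least $2/3-1/10>0.56$, this sum is at most $10\zeta$ and $\tilde\phi_{i^*}=0$.

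Fix a random seed and a hidden player for which this happens. Since $1-\beta\ge e^{-2\beta}$ for $\beta\le1/2$, the planted game vanishes on $\mathcal Q$ with probability at least $e^{-20\zeta}$. The algorithm then behaves exactly as on the zero game. It therefore errs at $i^*$ whenever the conclusions of Lemma 5.1 hold. Hence $\delta\ge0.56e^{-20\zeta}-\delta/100$. As $\delta\le1/3$, this gives $\zeta=\Omega(\log(1/\delta))$.

For the second part, Lemma 5.1 shows that $\arg\max_i\tilde\phi_i=i^*$ with probability at least $0.6$. By Fano's inequality, the observed values carry at least $0.6\log n-\log2$ nats of information about $i^*$, given the algorithm's random seed.

The seed fixes the queries, and the values of distinct coalitions are independent given $i^*$. So the information is at most the sum of the information in the individual values. Let $h$ denote binary entropy. A coalition of size $s$ contributes

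$$h(p_s\beta_s)-p_sh(\beta_s)\le p_s\beta_s\log\frac e{p_s\beta_s}-p_s\beta_s\log\frac1{\beta_s}=p_s\beta_sj_s.$$

Summing over queries and averaging over the seed proves the claim. ∎

*Proof of the lower bounds in Theorems 1.1 and 1.2 and Proposition 1.3.* We make four choices of $\pi$, each admissible for large $n$.

*All algorithms.* Take $\pi_s\propto1/s$. Then $\pi_sp_s=O(1/(n\log n))$, and the first part of Lemma 5.2 gives $m=\Omega(n\log n\log(1/\delta)/\epsilon)$. This also applies to Equation 2, which is the stronger requirement.

*Non-adaptive algorithms.* Take $\pi_s\propto1/(sj_s)$. Comparison with an integral shows that the normalizing sum is $\Omega(\log\log n)$. Then $\pi_sp_sj_s=O(1/(n\log\log n))$, and the second part gives $m=\Omega(n\log n\log\log n/\epsilon)$. Together with the previous bound, this proves Theorem 1.1.

*Small coalitions.* Take $\pi$ uniform on $\{s_0,\dots,s_0+79\}$, where $p_sj_s=O(\log n/n)$. By the second part, these layers must receive $\Omega(n/\epsilon)$ evaluations. The first two restrictions in Theorem 1.2 give them only $O(m/n)$ and $O(m/\sqrt n)$.

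*Large coalitions.* Take $\pi$ uniform on the sizes in $[n/4,n/2]$. By the second part, these layers must receive $\Omega(n\log n/\epsilon)$ evaluations. The third restriction gives them only $O(m/\log n)$. ∎

## 6 Conclusion

The accuracy that Leverage SHAP provides on average can be provided for every player with $\Theta(n\log n/\epsilon)$ evaluations. Reaching this bound requires many more small coalitions than leverage scores prescribe, and it requires adaptivity.

Our results concern asymptotic query complexity, and we report no experiments. The constants in the pruning step are large, so the one-round version is the natural candidate for practice. We leave open the complexity when $1/\epsilon$ is superpolynomial in $n$, and whether a single least squares solve with our sampling distribution matches the one-round bound.

## Appendix A: Proof of the Maximal Inequality

We first record two properties of $\theta$. Write $u=\log(e^2/q)\ge2$.

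The function $\theta$ is increasing and concave on $[0,1]$. Indeed, $\theta'(q)=1/(qu^2)$, and $qu^2$ has derivative $u^2-2u\ge0$.

Next, for every real $x$,

$$1+q(\cosh x-1)\le\exp\big(3x^2\theta(q)\big).\tag{5}$$

If $|x|\ge u/2$, the left side is at most $e^{|x|}\le e^{2x^2/u}$. Otherwise $q(\cosh x-1)\le\frac12qx^2e^{|x|}\le\frac12x^2e^{2-u/2}\le ex^2/u$. When $|x|\le1$, the left side of Equation 5 is also at most $\exp(qx^2)$.

*Proof of Lemma 4.1.* We split Equation 4 according to whether a sample lies in a common class.

*Classes that are not common.* Let $\sigma_s^2$ be the mean of $F^2$ on layer $s$. Consider a class that is not common, with defining range $b/2<|F|\le b$. It occupies at most a fraction $\min\{\eta^2,4\sigma_s^2/b^2\}$ of the layer. The values $b$ form a geometric sequence with ratio $2$. So these classes contribute at most

$$\sum_b\min\{b\eta^2,\ 4\sigma_s^2/b\}\le8\eta\sigma_s$$

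to the mean of $|F|$ on the layer. By Cauchy–Schwarz and Equation 3, their contribution to $\mathbb E\|\mathbf X-\mathbb E\mathbf X\|_\infty$ is at most $16\eta\sum_s\mu_s\sigma_s=O(\eta\sqrt L\,\|F\|)$. This is $O(\sqrt\eta\,\|F\|)$ because $\eta\le1/n$.

*Common classes.* By symmetrization, it suffices to bound $\mathbb E\max_{i\in I}|Y_i|$, where

$$Y_i=\sum_r\xi_r\frac{F(S_r)}{\rho_{|S_r|}}\mathbb 1[i\in R_r].$$

Here the $\xi_r$ are independent uniform signs, and the sum runs over the samples in common classes. Condition on the class $C_r$ of every sample. The samples remain independent. Define

$$y_r=\max_{S\in C_r}\frac{|F(S)|}{\rho_{|S|}},\qquad q_{r,i}=\Pr[i\in R_r\mid S_r\in C_r].$$

Let $\omega_r=\theta$ if $C_r$ satisfies (i), and let $\omega_r$ be the identity function otherwise. In the second case, (ii) gives $y_r\le\eta/L$.

The $r$th term of $Y_i$ has moment generating function at most $1+q_{r,i}(\cosh(\lambda y_r)-1)$. So for $|\lambda|\le L/\eta$,

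$$\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2V_i},\qquad\text{where }V_i=3\sum_ry_r^2\,\omega_r(q_{r,i}).$$

Relabel the players of $I$ so that $V_1\ge V_2\ge\cdots$, and let $K$ consist of the first $k$ of them. Then $V_k$ is at most the average of $V_i$ over $K$. By concavity of $\omega_r$ and the hypothesis,

$$V_k\log(ek)\le3\sum_ry_r^2\,\omega_r\big(q_{C_r}(K)\big)\log(ek)\le W:=c_2\sum_ry_r^2d_{|S_r|},$$

for a constant $c_2$. The Chernoff bound gives

$$\Pr[|Y_k|>x]\le2\exp\Big(-\min\Big\{\frac{x^2}{4V_k},\ \frac{xL}{2\eta}\Big\}\Big).$$

For $x=2\tau(\sqrt W+\eta)$ with $\tau\ge2$, this is at most $2(ek)^{-\tau}$, and the sum over $k$ is at most $4e^{-\tau}$. The conditional expectation of $\max_{i\in I}|Y_i|$ is therefore $O(\sqrt W+\eta)$. If only (i) is used, then $\lambda$ is unrestricted and the term $\eta$ disappears.

Finally, $y_r\le2|F(S_r)|/\rho_{|S_r|}$, so

$$\mathbb EW\le4c_2\sum_S\mu(S)F(S)^2\frac{d_{|S|}}{\rho_{|S|}}\le4c_2\,\eta\|F\|^2.$$

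Jensen's inequality completes the proof. ∎

## Appendix B: Proofs of the Normalization and Pruning Guarantees

*Proof of Lemma 3.2.* We have $\mathbb EH^2\le2\|F\|^2/\eta$. By Markov's inequality, the first bound fails with probability at most $1/500$.

For $b>0$, let $G(b)=\sum_S\mu(S)\min\{1,F(S)^2/b^2\}$, and let $G(0)=\mu\{F\ne0\}$. This function is continuous, nonincreasing, and tends to zero. We claim that $G(H)\le20\eta$ except with probability $1/500$.

The claim is immediate if $G(0)\le20\eta$. Otherwise choose $b>0$ with $G(b)=20\eta$. Then $\sum_r\min\{1,F(S_r)^2/b^2\}$ is a sum of independent variables in $[0,1]$ with mean at least $20$. By the Chernoff bound, it is at least $1$ except with probability $e^{-9}$. In that case $H\ge b$, which proves the claim.

Both $\|g\|^2$ and $\mu\{|F|>H\}$ are at most $G(H)$. The last bound follows from Cauchy–Schwarz, since $F-Hg=F\cdot\mathbb 1[|F|>H]$. ∎

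*Proof of Lemma 3.3.* Let $\nu_s$ be the fraction of layer $s$ that consists of spikes. By the definition of a spike,

$$\sum_s\mu_s\nu_sj_s^{-4}\le\|g\|^2\le20\eta.\tag{6}$$

*Part 1.* Fix a player $i$ and a layer with $j\ge24$. Let $S$ be uniform on the whole layer, and generate $U,S'_1,\dots,S'_N$ as in one iteration of Prune. Given $U$, the coalition $S$ is a uniform superset of $U$ of size $s$. So $S,S'_1,\dots,S'_N$ are conditionally i.i.d. There are two ways for $S$ to be a spike from which this iteration removes $i$.

In the first, $i\in U$ and $S$ is one of at most $t$ spikes among the $N+1$ coalitions. We have $\Pr[i\in U]\le p$. By exchangeability, this event has probability at most $pt/(N+1)$.

In the second, $S$ is a spike containing $i$, and none of the first $t$ new spikes contains $i$. Condition on $U$ and on which of the $N+1$ coalitions are spikes. Then $S$ and those $t$ spikes are i.i.d., so $S$ is the only one containing $i$ with probability at most $1/(t+1)$. This event therefore has probability at most $\nu_s/(t+1)$.

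A union bound over the at most $2j^2$ iterations gives

$$\Pr\big[S\text{ is a spike and }i\in S\setminus\mathrm{Prune}(S)\big]\le\frac{4\eta}{j^2}+\frac{2\nu_s}{j^4}.$$

Since $|g|\le1$, Equations 3 and 6 yield

$$|\mathbb EX_i(g)-\Psi_i(g)|\le\sum_s\mu_s\Big(\frac{4\eta}{j_s^2}+\frac{2\nu_s}{j_s^4}\Big)=O(\eta).$$

*Part 2.* Condition on $Q=K\cap R$ at the start of an iteration, and let $x=|Q|$. Whichever branch is taken, the new value of $|K\cap R|$ is at most

$$\max\{|Q\cap U|,\ |Q\setminus U|\}+t\max_{l\le N}|Q\cap(S'_l\setminus U)|.$$

As $|Q\cap U|$ is binomial with variance $x/4$, the first term has mean at most $x/2+\sqrt x/2\le5x/8+1/2$.

Given $U$, each $S'_l\setminus U$ is a uniform subset of $[n]\setminus U$ of density $(s-|U|)/(n-|U|)\le p$. By Jensen's inequality and Fact 2.3 with $\lambda=1$, the maximum over $l$ has mean at most $\log N+2px$.

For $j\ge24$ we have $2tp\le4j^6e^{1-j}\le1/8$. Also $t\log N=O(L^7)$. The new value of $|K\cap R|$ thus has mean at most $\frac34x+O(L^7)$. Iterating $\lceil j^2\rceil$ times and using $3/4\le e^{-1/4}$ proves the claim.

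*Part 3.* Since $d^{(2)}_s\le2L$, the expected number of sampled spikes in layer $s$ is $\rho_s\mu_s\nu_s\le4L\mu_s\nu_s/\eta$. Since $p_s\ge1/n\ge\eta$, pruning one of them takes at most $4p_sj_s^{12}/\eta$ evaluations of $g$. The expected total is at most

$$\frac{16L}{\eta^2}\cdot\max_s\big(p_sj_s^{16}\big)\cdot\sum_s\mu_s\nu_sj_s^{-4}.$$

The maximum is $O(1)$ because $p_s=e^{1-j_s}$. By Equation 6, the total is $O(L/\eta)$. ∎

## Appendix C: Proof of the Median Guarantee

*Proof of Lemma 4.3.* Let $k=\lceil n^{4/T}\rceil$. For a set $E$ of players, say that $i$ is *exceptional* in a run if $i$ is bad and no member of $E$ is bad.

Build $E$ greedily from the empty set. While some player is exceptional with probability greater than $1/(100k)$, add that player to $E$. Each addition raises the probability that $E$ contains a bad player by more than $1/(100k)$. By the hypothesis, the process stops with $|E|<k$.

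The probability that $E$ contains a bad player in at least $T/4$ runs is at most $2^T100^{-T/4}\le(2/3)^T$. The probability that some player is exceptional in at least $T/4$ runs is at most $n\,2^T(100k)^{-T/4}\le(2/3)^T$. Outside these two events, every player is bad in fewer than $T/2$ runs, so every median is within the tolerance. ∎
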